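# THE PRICE OF A COST SURFACE WITHOUT BAD VALLEYS: A LOGARITHMIC FACTOR FOR LEARNABLE TASKS

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A learning algorithm that moves continuously and never raises the cost cannot leave the connected component of the sublevel set in which it starts. If the cost on that component stays away from the optimum, the component is a *bad valley*, and every such algorithm fails there.

There are two classical ways to obtain a favorable cost surface. One restricts the task to linearly separable patterns [9, 13]. The other enlarges the network until it has as many hidden units as there are patterns [22]. Frasconi, Gori and Tesi [9] found the second remedy impractical, because a network of that size can memorize arbitrary labels. They ended their study with an informal *learning indetermination principle*, according to which an architecture pays for guaranteed convergence with its ability to generalize. They also asked for ways of reaching optimal solutions with smaller nets.

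The aim of this paper is to measure that price. *If a small network can learn a task, how much larger must a network be in order to learn it without bad valleys? Must its size be proportional to the number of patterns? Can all its solutions still generalize?*

We show that a logarithmic factor suffices, and that in terms of capacity it is in general necessary.

1. Any network can be turned into a *cascade* of $2n$ copies of itself, joined by fixed switches and piecewise linear gates. Here $n$ is the length of a fixed binary address that tells the $T$ patterns apart. Random addresses with $n=O(\log T)$ do so with high probability. If the original network can learn the training set, the cascade has no bad valleys. From every weight vector there is a path to zero cost, or to arbitrarily small cost for asymptotic targets, along which the error of no single pattern increases (Theorems 1 and 2).

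2. The construction multiplies the capacity, the logarithm of the number of dichotomies, by $O(n)$. This is optimal among all continuous models. For the parity functions on $n$ bits, and for other nearly orthogonal families of tasks, a factor $\Omega(n)$ is needed to remove the bad valleys of the cross-entropy on all training sets, repetitions of patterns being allowed (Theorem 3).

3. If the original network has pseudo-dimension $V$ and $n=O(\log T)$, then with high probability *every* solution of the cascade has test error $O(V\log^2T/T)$. For threshold costs and bounded weights, a descent algorithm with small random moves reaches a solution with probability one (Theorems 4 and 5).

These results concern a specially wired network. Its cost surface has plateaus on which plain Backprop can stop, and we claim no efficient learning algorithm.

The paper is organized as follows. Section 2 reviews earlier work, and section 3 defines the cascade. Section 4 proves the absence of bad valleys, and section 5 proves the lower bound. Consequences for learning are given in section 6, and conclusions in section 7.

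## 2 What is known on networks without bad valleys?

### 2.1 Networks as large as the training set

The argument of Poston *et al.* [22] uses $T$ hidden units to make the hidden representations linearly independent. It does not exclude every suboptimal local minimum [8], but it does exclude bad valleys. Venturi, Bandeira and Bruna [27] prove this for one hidden layer. Nguyen [20] and Lederer [18] treat deep networks. Nguyen, Mukkamala and Hein [21] design architectures without bad valleys by connecting at least $T$ hidden units to the output.

These are the results closest to Theorem 2. All of them use at least $T$ weights. The bounds of [27] that are independent of $T$ require the network functions to span a space of finite dimension, as with polynomial activations. We know of no earlier exact guarantee for arbitrary networks whose overhead is logarithmic in $T$.

### 2.2 Weaker guarantees for smaller networks

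Freeman and Bruna [10] and Kuditipudi *et al.* [17] bound the height of the barriers between solutions, but do not remove them. It is also shown in [17] that, at any width, a ReLU network with one hidden layer can have disconnected solutions on data produced by just two hidden units. Safran and Shamir [24] construct decreasing paths from initial points that are worse than the null predictor, which leaves open what happens lower down. Adding a special neuron and a regularizer removes finite bad local minima [15, 19], although descent can then escape to infinity.

### 2.3 Capacity and computational complexity

Large networks can generalize when their weights are small [3]. Our generalization bound requires no restriction on the weights.

Baum [4] stressed that a learner may choose its architecture, and we use that freedom. It does not remove the cryptographic hardness of learning small networks [16]. Furman *et al.* [11] give a recent example of a benign surface that coexists with worst-case hardness.

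The lower bound closest in spirit to ours is that of Chase *et al.* [7]. They show that embedding a concept class in an extremal class, which is a much stronger combinatorial requirement, can increase its VC dimension exponentially.

## 3 The cascade: definition and notation

Logarithms are in base 2, and $z_+=\max(z,0)$.

- *Base network.* This is any real function $G(x;w)$ that is continuous in the weights $w\in\mathbb R^p$. For a multilayer network, $G$ is the activation of the output neuron, and the final squashing is included in the cost. We say that $G$ *has a bias* if, for every $w$ and every constant $b$, the function $G(\cdot;w)+b$ is computed by some weight vector.

- *Learning environment.* There are $T$ distinct patterns $x_1,\dots,x_T$. Pattern $t$ has a continuous error function $e_t:\mathbb R\to[0,\infty)$ whose sublevel sets are intervals. Repetitions of a pattern are absorbed in $e_t$. In classification, $e_t(z)$ is a positive multiple of $\ell(y_tz)$, where $y_t=\pm1$ and $\ell$ is nonincreasing. The number $y_tz$ is the *margin*.

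- *Cost index.* The cost of the base network is $E_G(w)=\sum_te_t(G(x_t;w))$. The environment is *learnable* by $G$ if one of the following conditions holds.

  **L.1** There is a weight vector $w^*$ with $E_G(w^*)=0$.

  **L.2** Every $e_t$ is positive and monotone, and $\inf E_G=0$.

  This is the standing assumption A.1 of [9], applied to the base network. The first form covers threshold costs and exact regression. The second covers asymptotic targets and the cross-entropy $\ell(z)=\ln(1+e^{-z})$.

- *Addresses.* An address map is a fixed function $a(x)=(a_1(x),\dots,a_n(x))\in\{-1,1\}^n$, with $n\ge1$. It is not trained, and it does not use the targets.

For $r\ge0$, let

$$\operatorname{clip}(z;g,r)=\max\{g-r,\ \min\{z,\ g+r\}\}$$

be the point of $[g-r,g+r]$ nearest to $z$. It always lies between $g$ and $z$.

The *cascade* has $n$ levels. Level $i$ contains two copies of the base network, with weights $w_i^+$ and $w_i^-$, and one scalar gate weight $s_i$. There is one further scalar weight $u$. The vector $\theta$ of all these weights ranges over $\mathbb R^{2np+n+1}$. The output $F(x;\theta)=F_n(x)$ is computed from

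$$F_0(x)=u,\qquad F_i(x)=\operatorname{clip}\big(F_{i-1}(x);\,G_i(x),\,r_i(x)\big),\tag{1}$$

where

$$G_i(x)=G\big(x;w_i^{a_i(x)}\big),\qquad r_i(x)=\big(s_ia_i(x)-1\big)_+ .\tag{2}$$

Thus the $i$-th address bit selects a copy, and the lower levels may correct that copy by at most $r_i(x)$. The essential property is that, whatever the value of $s_i$, corrections are allowed for only one value of the bit.

The cost of the cascade is $E(\theta)=\sum_te_t(F(x_t;\theta))$. A *bad valley* is a connected component of a sublevel set $\{E\le\alpha\}$ on which the infimum of $E$ exceeds its global infimum.

Gated copies are familiar from hierarchical mixtures of experts [14] and highway networks [25], and fixed random routing from hash layers [23]. The use of blocks that double in size recalls the logarithmic method of Bentley and Saxe [5]. Moving an unused part of a network at no cost is a standard device in the study of valleys [17, 20, 27]. The wiring (1)–(2) ensures that such a part can always be obtained.

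## 4 Conditions for the absence of bad valleys

The analysis relies on the following assumption.

**D** *The $T$ patterns have distinct addresses.*

If the patterns are strings of $n$ bits, they can serve as their own addresses, and D holds for every training set. Otherwise short addresses can be drawn at random.

**Lemma 1** *Assumption D holds with probability at least $1-\delta$ in each of the following cases, where the $n$ address functions are drawn independently.*

*(a) The patterns lie in $\{0,1\}^m$, $a_i(x)=(-1)^{\zeta_i\cdot x}$ with $\zeta_i$ uniform in $\{0,1\}^m$, and $n\ge\log(T^2/\delta)$.*

*(b) The patterns lie in $\mathbb R^m$ at mutual distance at least $\Delta$, $a_i(x)=\operatorname{sign}\sin(\omega_i\cdot x+\varphi_i)$ with $\omega_i\sim\mathcal N(0,4\Delta^{-2}I)$ and $\varphi_i$ an independent uniform phase, and $n\ge\frac32\log(T^2/\delta)$.*

**Proof:**
In case (a), two distinct patterns agree in a given address bit with probability $1/2$. In case (b), the Fourier series of the square wave gives

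$$\mathbb E\,a_i(x)a_i(x')=\frac8{\pi^2}\sum_{j\ge1,\ j\text{ odd}}\frac{\mathbb E\cos\big(j\,\omega_i\cdot(x-x')\big)}{j^2}\le e^{-2}.$$

The probability of agreement is therefore at most $(1+e^{-2})/2<2^{-2/3}$. A union bound over pairs proves both claims. ■

We say that a continuous real function $z(\tau)$ *approaches* $c$ if $z(\tau')$ lies between $z(\tau)$ and $c$, endpoints included, whenever $\tau\le\tau'$. Constant functions have this property, and it is preserved by concatenation. A function that approaches $c$ is monotone.

**Lemma 2** *(a) If $z(\tau)$ approaches $c$, so does $\operatorname{clip}(z(\tau);g,r)$, for any fixed $g$ and $r$.*

*(b) If $r(\tau)\ge 0$ is continuous and nondecreasing, then $\operatorname{clip}(c;g,r(\tau))$ approaches $c$.*

**Proof:**
Write $P=\operatorname{clip}(\cdot;g,r)$, and let $z'$ lie between $z$ and $c$. Since $P$ is monotone, $P(z')$ lies between $P(z)$ and $P(c)$. Since $P(c)$ is the point of the interval nearest to $c$, it lies between $P(z)$ and $c$. This proves (a). For (b), observe that

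$$\operatorname{clip}(c;g,r)=g+\operatorname{sign}(c-g)\min\{r,|c-g|\}.\qquad■$$

Given $w^*$, let $\theta(w^*)$ be the weight vector with $u=0$, all $s_i=0$, and all $w_i^\pm=w^*$. At this point the cascade computes $G(\cdot;w^*)$. The following basic result does not involve the cost.

**Theorem 1** *Assume D. For every $\theta$ and every $w^*$, there is a polygonal path from $\theta$ to $\theta(w^*)$, with at most $6n+3$ segments, along which each output $F(x_t)$ is monotone.*

**Proof:**
Put $c_t=G(x_t;w^*)$. We construct a path on which each $F(x_t)$ approaches $c_t$.

Choose signs $\sigma_i$ such that $\sigma_is_i\ge0$ at the initial point. Choose $\bar s$ larger than every initial $|s_i|$, and so large that

$$|G(x_t;w)-c_t|\le\bar s-1\tag{3}$$

for every $t$ and every $w$ on the $2n$ segments joining the initial $w_i^\pm$ to $w^*$. This is possible by continuity.

The path has stages $i=1,\dots,n$. Stage $i$ leaves the levels above $i$ untouched, and ends with $s_i=0$ and $w_i^\pm=w^*$. At its end, therefore, $F_i=G(\cdot;w^*)$ on all inputs. Define

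$$A_i=\{t:\ a_j(x_t)=\sigma_j\ \text{ for all }j>i\}.$$

If $t\notin A_i$, then $r_j(x_t)=0$ for some $j>i$, so stage $i$ has no effect on $F(x_t)$. If $t\in A_i$, then $F(x_t)$ is obtained from $F_i(x_t)$ by clipping operations that stay fixed during the stage. By Lemma 2(a), it is enough to make $F_i(x_t)$ approach $c_t$ for $t\in A_i$.

The stage consists of two passes, first with $\sigma=\sigma_i$ and then with $\sigma=-\sigma_i$. Each pass starts with $\sigma s_i\ge0$ and makes the following straight moves.

0. Only if $i=1$: move $u$ to $c_t$, where $t$ is the pattern of $A_1$ with $a_1(x_t)=\sigma$. By D there is at most one such pattern. If there is none, omit the move.
1. Move $s_i$ to $\sigma\bar s$.
2. Move $w_i^\sigma$ to $w^*$.
3. Move $s_i$ to $0$.

A pattern with $a_i(x_t)=-\sigma$ has $r_i(x_t)=0$ throughout the pass and does not use $w_i^\sigma$. Its value $F_i(x_t)$ is constant.

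Now let $t\in A_i$ have $a_i(x_t)=\sigma$. During move 0, $F_1(x_t)$ approaches $c_t$ by Lemma 2(a). When move 1 begins we have $F_{i-1}(x_t)=c_t$. This follows from move 0 if $i=1$, and from the preceding stage if $i>1$.

During move 1, $F_i(x_t)$ approaches $c_t$ by Lemma 2(b). By (3), it equals $c_t$ at the end of that move and throughout move 2. During move 3 we have $G_i(x_t)=F_{i-1}(x_t)=c_t$, so it still equals $c_t$.

The stages use at most $6n+2$ segments. One last segment takes $u$ to zero and changes no output. ■

**Theorem 2** *Assume D, and let the environment be learnable by the base network. From every weight vector of the cascade there is a path along which every error $e_t(F(x_t))$ is nonincreasing. Under L.1 the path ends at zero cost, and under L.2 it can be made to end below any prescribed positive cost. All nonempty sublevel sets of $E$ are path-connected. In particular, there are no bad valleys.*

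**Proof:**
Under L.1, apply Theorem 1 to a solution $w^*$. If $z'$ lies between $z$ and $c_t$, then

$$e_t(z')\le\max\{e_t(z),e_t(c_t)\}=e_t(z),$$

so each error is nonincreasing.

Under L.2, choose $w^*$ such that $E_G(w^*)$ is smaller than the prescribed cost and than each initial error. Each error is a monotone function of a monotone output, and it ends lower than it starts. It is therefore nonincreasing.

In both cases the same $w^*$ can be used for two given initial points. The two paths meet at $\theta(w^*)$, which proves connectedness. ■

**Remark 1** For several outputs, take $u$ to be a vector and clip each coordinate. The same path makes every output coordinate monotone. Theorem 2 thus extends to costs that are sums over patterns and outputs. ■

**Remark 2** The cascade can be evaluated from the top, stopping at the first level with $r_i(x)=0$. For a uniformly distributed address, level $n-j$ is reached with probability at most $2^{-j}$. Fewer than two copies are then evaluated on average. ■

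## 5 Tasks for which the logarithm is necessary

To compare arbitrary architectures we count dichotomies, as in [2]. A *model* is any function $F(x;\theta)$ that is continuous in a finite-dimensional real vector $\theta$. Its *capacity* on a finite set $X$ is

$$\operatorname{cap}_X(F)=\log\ \max_{\rho\in\mathbb R^X}\ \#\Big\{\{x\in X:F(x;\theta)>\rho_x\}\ :\ \theta\Big\}.$$

The thresholds $\rho_x$ are the usual device for real-valued outputs [1]. The *pseudo-dimension* is the largest $|X|$ for which $\operatorname{cap}_X(F)=|X|$. We use Sauer's lemma [1] in the following form: a class of VC dimension at most $V$ induces at most $(N+1)^V$ dichotomies on $N$ points.

**Lemma 3** *If $G$ has a bias, its cascade $F$ satisfies*

$$\operatorname{cap}_X(F)\le3n\operatorname{cap}_X(G)+n+\log(|X|+1).$$

**Proof:**
Fix $\rho$. By (1), the test $F(x)>\rho_x$ is a Boolean combination of the tests $u>\rho_x$ and $G_i(x)\pm r_i(x)>\rho_x$. The first test gives at most $|X|+1$ dichotomies.

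Fix signs $\sigma_i$ with $\sigma_is_i\ge0$, in one of $2^n$ ways. On inputs with $a_i(x)=\sigma_i$ the radius $r_i$ is constant, so the two tests of level $i$ are dichotomies of the base network. On the other inputs $r_i=0$, and there is one further dichotomy of the base network. Multiplying these counts proves the lemma. ■

For the rest of this section, $|X|=N=2^n$ and $n$ is larger than a suitable absolute constant. A family of tasks $\mathcal C\subset\{-1,1\}^X$ is *nearly orthogonal* if

$$N\le|\mathcal C|\le2^{N^{1/4}},\qquad\sum_{x\in X}c(x)c'(x)\le N^{2/3}\quad\text{for distinct }c,c'\in\mathcal C.\tag{4}$$

A model is *valley-free on $\mathcal C$ for $\ell$* if, for every $c\in\mathcal C$ and all positive integer multiplicities $\mu_x$, the cost

$$E(\theta)=\sum_{x\in X}\mu_x\,\ell\big(c(x)F(x;\theta)\big)$$

has infimum zero on every connected component of every sublevel set. We consider models that satisfy the following hypothesis.

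**V** *The model is valley-free on $\mathcal C$ for the cross-entropy, or else it is valley-free on $\mathcal C$ for all the threshold costs $\ell(z)=(1-z)_+^\beta$, $\beta=3,4,\dots$*

The next lemma shows that such a model can move any prescribed distance toward any task while spoiling almost nothing. We write $\operatorname{dist}$ for the Hamming distance.

**Lemma 4** *Assume V, and suppose that $k=\lfloor\operatorname{cap}_X(F)\rfloor<N$. There is a nonempty set $H\subset\{-1,1\}^X$, with $\log|H|\le\operatorname{cap}_X(F)$, that has the following property. Whenever $h\in H$, $c\in\mathcal C$ and $0<D\le\operatorname{dist}(h,c)$, some $h'\in H$ satisfies*

$$D\le\operatorname{dist}(h,h')\le D+k,$$

*and $h'(x)=c(x)$ at all but at most $k$ of the inputs where $h'$ differs from $h$.*

**Proof:**
*Choice of levels.* Take an integer $M\ge2$ so large that

$$\binom N{k+1}\big((k+1)M+1\big)^k\left(\frac2M\right)^{k+1}<1.\tag{5}$$

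Put $K=2N+1$. We choose a cost $\ell$ for which the model is valley-free, and levels $\lambda_1<\dots<\lambda_M$, such that

$$\ell(\lambda_j)\ge K\ell(\lambda_{j+1})>0,\qquad\ell(-\lambda_{j+1})\ge K\ell(-\lambda_j)>0\qquad(1\le j<M).\tag{6}$$

For the cross-entropy, any sufficiently fast increasing sequence of levels will do. For the threshold costs, take the levels in $(-1,1)$ and then take $\beta$ large. Let $\ell_0>0$ be the least of the numbers $\ell(\pm\lambda_j)$, and define

$$q_\theta(x)=\#\{j:F(x;\theta)>\lambda_j\}.$$

*Choice of thresholds.* Draw indices $j_x$ independently and uniformly from $\{1,\dots,M\}$. Call $x$ *critical* for $\theta$ if $q_\theta(x)\in\{j_x-1,j_x\}$.

The sets $\{(x,j):F(x;\theta)>\lambda_j\}$ form a class of VC dimension at most $k$. Indeed, a shattered set of pairs has distinct inputs, so its size is at most the capacity. By Sauer's lemma, $q_\theta$ has at most $((k+1)M+1)^k$ restrictions to any given $k+1$ inputs. For each restriction, all these inputs are critical with probability at most $(2/M)^{k+1}$. By (5), we can fix the indices so that every $\theta$ has at most $k$ critical inputs.

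Set $h_\theta(x)=1$ if $q_\theta(x)\ge j_x$, and $h_\theta(x)=-1$ otherwise. Let $H$ be the set of all $h_\theta$. These are the dichotomies at the thresholds $\rho_x=\lambda_{j_x}$, so $\log|H|\le\operatorname{cap}_X(F)$.

*Choice of the training set.* Fix $h=h_\theta$ and $c$. Put

$$b_x=\max\{\ell(c(x)F(x;\theta)),\ \ell_0\},\qquad A=\max_xb_x,\qquad\mu_x=\lceil A/b_x\rceil .$$

Then $A\le\mu_xb_x\le2A$, and so $E(\theta)\le2AN$. Let $\Omega$ be the component of $\{E\le E(\theta)\}$ that contains $\theta$. We claim that

$$c(x)\big(q_{\theta'}(x)-q_\theta(x)\big)\ge-1\qquad\text{for all }\theta'\in\Omega,\ x\in X.\tag{7}$$

Suppose that (7) fails and $c(x)=1$. Then $F(x;\theta)>\lambda_{j+1}$ and $F(x;\theta')\le\lambda_j$ for some $j$. By (6),

$$\ell(F(x;\theta'))\ge K\ell(\lambda_{j+1})\ge Kb_x .$$

Hence $E(\theta')\ge KA>2AN$, a contradiction. If $c(x)=-1$, the second inequality in (6) gives the same contradiction.

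By (7), an input that is not critical for $\theta$, and has $h(x)=c(x)$, keeps that value throughout $\Omega$. So for every $\theta'\in\Omega$, all but at most $k$ of the changes from $h$ to $h_{\theta'}$ are changes toward $c$.

*Choice of the distance.* By V, $\Omega$ contains a point of cost less than $\ell_0$. At that point every output is on the correct side of all the levels, so its dichotomy is $c$. Thus $\phi(\theta')=\operatorname{dist}(h,h_{\theta'})$ takes on $\Omega$ both the value $0$ and a value at least $D$.

Every $\theta'$ has a neighborhood on which each $q(x)$ differs from $q_{\theta'}(x)$ by at most one. In this neighborhood only the critical inputs of $\theta'$ can change class, so $\phi$ differs from $\phi(\theta')$ by at most $k$. If $\phi$ took no value in $[D,D+k]$ on $\Omega$, then $\{\phi<D\}$ and $\{\phi>D+k\}$ would split $\Omega$ into two nonempty relatively open sets. This contradicts connectedness. ■

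Moves toward different tasks must lead, for the most part, to different places. The count below is the usual argument for the Johnson bound in coding theory.

**Lemma 5** *In the setting of Lemma 4, let $\mathcal C$ be nearly orthogonal, and let*

$$\max\{8k,\ 32N^{2/3}\}\le D\le N/16 .$$

*For every $h\in H$, at least $(|\mathcal C|-1)D/(32N)$ members of $H$ lie within distance $9D/8$ of $h$ and at mutual distances greater than $D/4$.*

**Proof:**
By (4), at most one task is at distance less than $D$ from $h$. For every other task $c$, let $h^c$ be given by Lemma 4. It lies within $D+k\le9D/8$ of $h$.

Fix such a task $c$. Let $S$ be the set on which $h^c\ne h$, so that $|S|\ge D$. Suppose that $\operatorname{dist}(h^{c'},h^c)\le D/4$. Then $c'=-h$ on $S$, with at most $D/4+k\le3|S|/8$ exceptions. Consequently

$$-\sum_{x\in S}h(x)c'(x)\ge|S|/4 .$$

Let $L$ be the number of these tasks $c'$, including $c$. Summing over them, and using the Cauchy–Schwarz inequality and (4), we obtain

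$$\left(\frac{L|S|}4\right)^2\le|S|\,\Big\|\sum c'\Big\|^2\le|S|\big(LN+L^2N^{2/3}\big).$$

Therefore $D/16\le N/L+N^{2/3}$, and $L\le32N/D$.

Now select tasks greedily. After selecting $c$, discard every $c'$ with $\operatorname{dist}(h^{c'},h^c)\le D/4$. Each selection removes at most $32N/D$ tasks, which gives the stated number. ■

**Theorem 3** *Let $n$ be sufficiently large, and let $\mathcal C$ be a nearly orthogonal family on $2^n$ inputs.*

*(a) Some model of capacity at most $5\log|\mathcal C|$ realizes every task of $\mathcal C$ with arbitrarily large margins.*

*(b) Some model of capacity at most $13\,n\log|\mathcal C|$ is valley-free on $\mathcal C$, both for the cross-entropy and for all the threshold costs in V.*

*(c) Every model that satisfies V has capacity at least $\frac1{16}\,n\log|\mathcal C|$.*

**Proof:**
Let $P:\mathbb R\to\mathbb R^X$ run along a polygon whose vertices are the tasks, remaining constant before the first vertex and after the last. Put

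$$G(x;\tau,\kappa,b)=b+\kappa P(\tau)(x).$$

This model has a bias and realizes every task with arbitrarily large margins. Its functions lie in fewer than $|\mathcal C|$ linear spaces of dimension at most three, each of which has pseudo-dimension at most three [1]. Hence

$$\operatorname{cap}_X(G)\le\log|\mathcal C|+3\log(N+1)\le4\log|\mathcal C|+1,$$

which proves (a). Give the inputs distinct addresses of $n$ bits. Theorem 2 and Lemma 3 then prove (b).

For (c), suppose that $\operatorname{cap}_X(F)<\frac1{16}n\log|\mathcal C|$. Then $k\le nN^{1/4}$. Set

$$J=\lfloor n/13\rfloor,\qquad D_j=16^{-j}N\quad(1\le j\le J).$$

Since $D_J\ge N^{9/13}$, Lemma 5 applies at all these scales when $n$ is large.

Build a tree with an arbitrary root in $H$. The children of a node of depth $j-1$ are the members supplied by Lemma 5 at scale $D_j$. A leaf lies within

$$\frac98\sum_{i>j}D_i<\frac{D_j}8$$

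of its ancestor of depth $j$, while siblings of depth $j$ are more than $D_j/4$ apart. All leaves are therefore distinct members of $H$. Using $\log|\mathcal C|\ge n$, we find

$$
\begin{aligned}
\operatorname{cap}_X(F)&\ge\sum_{j=1}^J\big(\log(|\mathcal C|-1)-5-4j\big)\\
&\ge J\big(\log|\mathcal C|-2J-8\big)\\
&\ge\Big(\frac n{13}-1\Big)\Big(\frac{11}{13}\log|\mathcal C|-8\Big).
\end{aligned}
$$

Since $11/169>1/16$, this contradicts the supposition for large $n$. ■

**Example 1** The $2^n$ parity functions on $n$ bits are orthogonal. They can be represented with capacity $\Theta(n)$. The least capacity of a model that is valley-free on them for the cross-entropy is $\Theta(n^2)$. ■

**Example 2** Draw between $N$ and $2^{N^{1/4}}$ tasks independently and uniformly. By Hoeffding's inequality, a given pair violates (4) with probability at most $\exp(-N^{1/3}/2)$. Theorem 3 therefore applies with probability tending to one. ■

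**Remark 3** Part (c) bounds the capacity, and it uses training sets with unrestricted multiplicities. It is not a lower bound on the number of weights or on the sample complexity. ■

## 6 What does the cascade achieve in learning?

### 6.1 Every solution generalizes

**Theorem 4** *Let $G$ have a bias and finite pseudo-dimension $V$, and fix an address map of length $n$. Draw $T$ labelled examples independently from any distribution. With probability at least $1-\delta$, every weight vector of the cascade that classifies them all correctly, by the test $F>0$, has error probability at most*

$$\frac2T\Big((3nV+1)\log(2T+1)+n+\log\frac2\delta\Big).$$

**Proof:**
We use the classical bound for consistent classifiers [1, 6], under its usual measurability conditions. Suppose that a class induces at most $\Pi$ dichotomies on any $2T$ points, and that $\varepsilon T\ge8$. Then the probability that some consistent classifier has error greater than $\varepsilon$ is at most $2\Pi\,2^{-\varepsilon T/2}$. Lemma 3 and Sauer's lemma give

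$$\log\Pi\le(3nV+1)\log(2T+1)+n.\qquad■$$

With the addresses of Lemma 1, drawn independently of the examples, the error is $O(V\log^2T/T)$ for fixed $\delta$. One and the same network thus has no bad valleys and no solutions that generalize badly.

### 6.2 A descent algorithm that always converges

Consider a threshold cost, with $\ell$ nonincreasing and zero on $[1,\infty)$. Confine the weights of each copy to a compact box $W$ with nonempty interior. Let $B>1$ bound $|G(x_t;w)|$ for all $t$ and all $w\in W$. Impose also $|u|\le B$ and $|s_i|\le2B+2$. Divide the weights into the $3n+1$ *blocks* $u,s_i,w_i^+,w_i^-$, and fix any step length $\eta>0$.

At each iteration the algorithm tosses a fair coin.

- On heads, it chooses a block uniformly and adds to it a vector drawn uniformly from the ball of radius $\eta$. It keeps the change exactly when the bounds are respected and the cost does not increase.
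- On tails, it makes any step that respects the bounds and does not increase the cost, such as a Backprop step with line search.

**Theorem 5** *Assume D, and suppose that some $w^*\in W$ gives all patterns a margin greater than one. From every admissible initial point, the algorithm reaches zero cost in finitely many iterations with probability one.*

**Proof:**
There is an open ball $O\subset W$ on which all margins exceed one. From the current point, follow the schedule of Theorem 1, with the endpoints of moves 0–3 replaced by the conditions

$$y_tu>1,\qquad\sigma s_i>2B+1,\qquad w_i^\sigma\in O,\qquad|s_i|<1,$$

respectively. A move is omitted if its condition already holds.

We check that every step of this schedule is accepted. The error of pattern $t$ is a nonincreasing function of $\min\{y_tF(x_t),1\}$. While the upper levels are fixed, this quantity is a nondecreasing function of $\min\{y_tF_i(x_t),1\}$, because every clipping map $P$ satisfies

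$$\min\{P(z),1\}=\min\{P(\min\{z,1\}),1\}.$$

Throughout a pass we have $\sigma s_i>-1$. As before, only the patterns $t\in A_i$ with $a_i(x_t)=\sigma$ are affected.

Move 0 cannot lower their margins. Move 1 takes $F_i(x_t)$ toward $F_{i-1}(x_t)$, whose margin exceeds one. During move 2 the radius exceeds $2B$. Since all $|F_j(x_t)|\le B$, the copy being moved has no influence. During move 3, $F_i(x_t)$ lies between two values whose margins exceed one. So no move raises the cost, and the schedule ends at zero cost.

Each move can be completed in a bounded number of random steps, each having probability bounded below independently of the current point. For a scalar block, use steps in the required direction with length in $[\eta'/2,\eta']$, for a small fixed $\eta'$. For a copy, let $O'$ be the ball concentric with $O$ and of half its radius. Step from $w$ into $(1-\lambda)w+\lambda O'$, for a small fixed $\lambda>0$. This ball lies in $W$ and within $\eta$ of $w$, and a bounded number of such steps leads into $O$.

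Hence there are $K$ and $p_0>0$ such that, whatever the past, zero cost is reached within the next $K$ iterations with probability at least $p_0$. The probability of failure after $jK$ iterations is at most $(1-p_0)^j$. ■

The proof lets an idle copy find a solution by blind search, so the time can be enormous. What it establishes is that guaranteed convergence by small steps, with no increase of the cost, is compatible with the generalization bound of Theorem 4.

### 6.3 Arbitrary labels with far fewer weights than patterns

Learnability can be secured for all labels by choosing a base network that memorizes. Take $T$ patterns in $\mathbb R^m$, of norm at most $R$ and at mutual distance at least $\Delta$, where $\Delta\le1\le R$. Put $\Lambda=\log(2TmR/\Delta)$. Vardi, Yehudai and Shamir [26] prove that a ReLU network of width 12 and depth $O(\sqrt T\,\Lambda)$ can interpolate any binary labels on these patterns. Its affine output layer can be rescaled to give arbitrarily large margins. Lemma 1(b) and Theorem 2 now give the following result.

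**Corollary 1** *For such patterns there is a cascade of ReLU networks with*

$$O\big((m+\sqrt T\,\Lambda)\log(T/\delta)\big)$$

*weights that, with probability at least $1-\delta$ over the addresses, has infimum cost zero and no bad valleys for all $2^T$ labellings. This holds for the cross-entropy and for every threshold cost.* ■

The exponent $1/2$ cannot be improved. A network with $p$ weights that is evaluated, after fixed preprocessing, by $O(p)$ arithmetic operations and comparisons has VC dimension $O(p^2)$ [12].

### 6.4 Going beyond exactly learnable finite environments

When learnability or assumption D fails, the same path still bounds the height of the barriers.

**Corollary 2** *(a) Assume D, and let $w^*$ be arbitrary. From every $\theta$ there is a path to cost $E_G(w^*)$ on which the cost never exceeds $E(\theta)+E_G(w^*)$.*

*(b) Let $E$ be the expected error under a distribution of inputs, with error functions $e_x$ bounded by one. Assume that $G$ is bounded, uniformly in the input, on bounded sets of weights, and that some $w^*$ has zero error on all inputs. If each address has probability at most $\alpha$, then from every $\theta$ there is a path to zero cost on which the cost never exceeds $E(\theta)+2\alpha$.*

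**Proof:**
On the path of Theorem 1, each error is at most the larger of its initial and final values. This proves (a).

For (b), replace stage 1 by a straight move to $s_1=0$ and $w_1^\pm=w^*$. Only two addresses are affected, so the cost rises by at most $2\alpha$. The later stages do not use D, and the boundedness of $G$ gives (3) for all inputs. These stages increase no error. ■

For equally likely addresses, the barrier in (b) is at most $2^{1-n}$, which is exponentially small in the number of copies.

## 7 Conclusions

We have given a quantitative form to the learning indetermination principle of Frasconi, Gori and Tesi, taking the absence of bad valleys as the guarantee. For tasks that a given network can learn, $O(\log T)$ suitably wired copies remove every bad valley and preserve generalization up to logarithmic factors. For nearly orthogonal families of tasks, no continuous model that is valley-free on all training sets with repetitions can avoid a logarithmic increase in capacity.

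Two questions remain open. The first is whether some families of tasks force the pseudo-dimension, and not only the number of dichotomies, to grow with the number of inputs. The second is for which tasks the plateaus can be crossed efficiently. In the cascade, the search that remains is the search for a good setting of one idle copy, and prior knowledge of the kind advocated in [9] could be used at that point.
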